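# Near-Optimal Experimental Designs for Capacitated Multi-Item Multi-Period Inventory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Bai, Zheng and Si determined the sign of the bias of three A/B testing designs in a lost-sales system with $N$ items, $T$ periods and a shared capacity. They assume that demand is uniform and that leftover stock never overshoots the next order-up-to target. Keeping the second assumption, we extend their bias results to arbitrary demand distributions and to whole families of designs. We show that overshoot can reverse their signs. For independent demands with unknown distributions, we prove that every design in their class with a fixed treatment probability has worst-case mean squared error $\Omega(1/T)$, whatever the estimator. We then give experiments that set stock levels directly, respect the capacity, and use only censored sales. They apply to any two fixed forecasting methods with bounded targets, under independent demands. Without overshoot, our estimator is unbiased with mean squared error $O(1/(NT))$. With overshoot, if each item sells out with at least a known constant probability in each period, the bias is smaller than any prescribed inverse power of $NT$ and the mean squared error is $O(\log^4(NT)/(NT))$. No experiment improves on the order $1/(NT)$ in the worst case.

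## 1 Introduction

A retailer who replaces a demand forecaster wants to know how profit would change if every product used the new one. This is the global treatment effect (GTE). A randomized experiment is the natural way to measure it, but a warehouse links the experimental units in two ways. Items compete for space, and stock left over today is still there tomorrow.

Chen et al. [2025] analyzed three designs for this problem: switchback (SW), item-level randomization (IR) and pairwise randomization (PR). When the treatment reduces a downward forecast bias, they show that IR overestimates the GTE, that the bias of PR is at most that of IR, and that SW underestimates under a further condition. When the treatment reduces forecast dispersion, they show that IR is asymptotically unbiased, while SW and PR have nonnegative asymptotic bias. All of these results assume uniform demand, a capacity multiplier below every unit margin, and no overshoot. The last assumption makes each period's stock independent of earlier periods. If demand can be zero, it forbids a target from ever falling.

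This paper asks how far these conclusions extend, and how accurately the GTE can be estimated at all. Our contributions are as follows.

1. **Bias for general demand and designs.** Without overshoot, the bias formulas for downward-biased forecasts, and the comparisons for IR and PR, hold for all demand distributions and capacities, and for three families of designs (Theorem 1). For additive forecast noise that is independent across items, one formula gives the bias of every design in the class of Chen et al. up to $O(N^{-1/2})$ (Theorem 2). With overshoot, all three comparisons for downward-biased forecasts can fail at once (Proposition 1).

2. **A limit on the whole class.** With unknown demand distributions, any design in that class with treatment probability $p$ has worst-case mean squared error (MSE) $\Omega(p^2/T)$, whatever the estimator. Tuning $p$ cannot bring it below order $N^{-2/3}/T$ (Theorem 3).

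3. **Optimal rates, with and without overshoot.** For independent demands and any two fixed forecasting methods, we give experiments that attain the minimax order $1/(NT)$. Without overshoot, the order is attained by an unbiased estimator (Theorem 4). Our main result, Theorem 5, replaces the no-overshoot assumption by a known lower bound on the sell-out probability. It loses a factor $\log^4(NT)$ and has negligible bias.

Section 2 gives the model and Section 3 the designs. Section 4 contains the bias analysis, and Section 5 the lower bounds and the new experiments. Section 6 concludes. Proofs are in the appendices.

### 1.1 Related Works

**Experimental designs and bias analysis.** The closest work is Chen et al. [2025], whose model and accounting identity we use. The comparisons of multipliers in the proof of Theorem 1 are also theirs; we observe that they need neither uniform demand nor a particular design. Johari et al. [2022] study competition bias in two-sided platforms, and Blanchet et al. [2026] show that switchbacks are conservative in monotone Markov models. Burn-in periods for switchbacks were analyzed by Hu and Wager [2022]. Jia et al. [2023] reach an MSE near $1/(NT)$ under rapid mixing and sparse interference. Here every item interferes with every other.

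**Interference through shared resources.** Giving each arm its own share of a resource is the budget-split design of Liu et al. [2021]. Their unbiasedness theorem assumes that a proportionally scaled-down system has the same mean outcome per unit as the full one. We bound the discrepancy and then cancel it. Bright et al. [2022] reduce bias in matching markets using shadow prices. Munro [2025] estimates the GTE at the root-$n$ rate in a single static market by rerunning a reweighted mechanism on observed bids. In our setting the state evolves over time, and rerunning a policy requires demands that are censored.

**Censored demand and multilevel estimation.** Sales at a high stock level reveal the outcome at every lower level. This fact is widely used in inventory learning; see Lugosi et al. [2017], who combine it with importance weighting. The randomized telescoping sum in Theorem 5 is the debiasing device of McLeish [2011] and Rhee and Glynn [2015]. Our task is to make its terms observable in one warehouse without exceeding the capacity.

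## 2 Model Formulation

### 2.1 System Dynamics

There are $N$ items and $T$ periods. Lead times are zero and the warehouse starts empty. In period $t$, the inventory $I_{n,t}$ is raised to a level $S_{n,t}\ge I_{n,t}$, subject to $\sum_n S_{n,t}\le B$. An exogenous demand $D_{n,t}\ge0$ arrives, the sales $\min(S_{n,t},D_{n,t})$ are observed, and $I_{n,t+1}=(S_{n,t}-D_{n,t})^+$.

Item $n$ has price $b_n$, ordering cost $c_n\in[0,b_n)$ and holding cost $h_n\ge0$. Put $m_n=b_n-c_n$, $M_n=m_n+h_n$ and
$$R_n^+(s,d)=m_ns-M_n(s-d)^+=M_n\min(s,d)-h_ns .$$
With final inventory salvaged at cost, the profit of item $n$ in period $t$ is
$$R_{n,t}=R_n^+(S_{n,t},D_{n,t})+c_nI_{n,t}-c_nI_{n,t+1}\mathbf 1\{t<T\}.\tag{1}$$
Hence $\sum_tR_{n,t}=\sum_tR_n^+(S_{n,t},D_{n,t})$. Let $\kappa=\max_n\max(m_n,h_n)$. The function $R_n^+(\cdot,d)$ is $\kappa$-Lipschitz and vanishes at zero.

### 2.2 Demand Estimation and Inventory Policy

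Method $w\in\{0,1\}$, control or treatment, supplies a forecast distribution $\hat F^w_{n,t}$. At capacity multiplier $\lambda$, the myopic target is the $(m_n-\lambda)/M_n$ quantile of $\hat F^w_{n,t}$, and it is zero for $\lambda>m_n$ [Chen et al., 2025, Proposition 1]. Where targets jump, we insert an interval in the $\lambda$-axis and interpolate linearly. This fixes a tie-breaking rule.

We assume that targets are bounded and choose units so that they are at most one. We may then take $B\le N$. A method is thus described by known **response curves** $q^w_{n,t}:[0,\infty)\to[0,1]$, which are continuous, nonincreasing and eventually zero. We use no other property of the policy.

For an item set $A$ with curves $q_n$, inventories $I_n$ and capacity $\beta\ge\sum_AI_n$, the policy is
$$S_n=\max\{I_n,q_n(\lambda)\},\qquad \lambda=\min\Big\{\lambda'\ge0:\sum_{n\in A}\max\{I_n,q_n(\lambda')\}\le\beta\Big\}.\tag{2}$$
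By continuity, $\lambda>0$ implies $\sum_AS_n=\beta$.

Except in Section 4.2, the curves are deterministic. For random forecasts that are independent of demand, our statements apply conditionally on the forecasts, with the conditional GTE as the target.

## 3 Treatment Effect Estimator and Experimental Designs

**Global treatment effect.** Let $R^w_{n,t}$ be the profit when all items always follow method $w$. Then
$$\mathrm{GTE}=\frac1{NT}\sum_{n,t}\mathbb E\big[R^1_{n,t}-R^0_{n,t}\big].$$

**Pooled designs.** These are the designs of Chen et al. A matrix $\mathbf W\in\{0,1\}^{N\times T}$ is drawn independently of demands and forecasts, with $\mathbb P(W_{n,t}=1)=p\in(0,1)$ for all $n,t$. Rule (2) is applied to the whole warehouse with the curves $q_{n,t}^{W_{n,t}}$. SW uses one independent coin per column, IR one per row, and PR one per cell. We write $\mathbf W_t$ for column $t$ and $\rho_{n,t}=\mathrm{Corr}(W_{n,t},W_{n,t+1})$.

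**IPW estimator.** Let $H_{n,t}=(W_{n,t}-p)/(p(1-p))$. The inverse probability weighted (IPW) estimator is $(NT)^{-1}\sum_{n,t}H_{n,t}R_{n,t}$. In Section 4, $\mathrm{Bias}$ denotes its mean minus the GTE.

**General experiments.** A general experiment chooses any levels $S_{n,t}\ge I_{n,t}$ with $\sum_nS_{n,t}\le B$, using the curves, past sales and its own randomness. It cannot discard stock or observe lost demand.

## 4 Bias Analysis under Different Interventions

For $\boldsymbol w\in\{0,1\}^N$, let $s_{n,t}(\boldsymbol w)$ be the level that (2) assigns in period $t$ when the warehouse is empty.

**Assumption 1 (No overshoot).** *For all $n$, $t<T$, $\boldsymbol w$ and $\boldsymbol w'$, we have $(s_{n,t}(\boldsymbol w)-D_{n,t})^+\le s_{n,t+1}(\boldsymbol w')$ almost surely.*

The hypotheses of Chen et al. imply this assumption in both of their scenarios.

### 4.1 Reducing Downward Bias

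Let $g_{n,t}(s)=\mathbb ER_n^+(s,D_{n,t})$ and $\ell_{n,t}(s)=\mathbb E(s-D_{n,t})^+$.

*Scenario 1: For all $n,t$, we have $q^0_{n,t}\le q^1_{n,t}$, and $g_{n,t}$ is nondecreasing on $[0,q^1_{n,t}(0)]$.*

The treatment raises the targets, but not beyond the true newsvendor level. Forecast errors may differ across items and need not be location shifts.

**Theorem 1 (Bias in three families of designs).** *In Scenario 1, under Assumption 1, the following hold for all demand distributions and capacities.*

*(i) Every pooled design whose rows are constant has $\mathrm{Bias}\ge0$.*

*(ii) There are numbers $\varphi_{n,t}\ge0$, depending on the design only through $p$, such that every pooled design with independent rows has*
$$\mathrm{Bias}=\mathrm{Bias}^{IR}-\frac1{NT}\sum_{n,\,t<T}(1-\rho_{n,t})\varphi_{n,t}\le \mathrm{Bias}^{IR}.$$

*(iii) Every pooled design whose columns are constant has*
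$$\mathrm{Bias}=-\frac1{NT}\sum_{t<T}(1-\rho_{1,t})\Phi_t,\qquad \Phi_t=\sum_nc_n\big[\ell_{n,t}(s_{n,t}(\mathbf 1))-\ell_{n,t}(s_{n,t}(\mathbf 0))\big].$$
*All such designs have $\mathrm{Bias}\le0$ if and only if $\Phi_t\ge0$ for every $t<T$.*

The three parts extend Theorems 2, 3 and 1 of Chen et al., respectively. The additional parametric conditions in their switchback theorem are sufficient for $\Phi_t\ge0$. Part (i) shows that no clustering of items can change the direction of the bias.

### 4.2 Reducing Forecast-Error Dispersion

*Scenario 2: There are deterministic response curves $q_{n,t}$ such that $q^w_{n,t}=q_{n,t}+\epsilon_{n,t}(w)$ on an interval $[0,\bar\lambda]$. This interval contains the empty-warehouse multipliers for every assignment and for the curves $q_{n,t}$. The errors are centered, have variance at most $\sigma^2$, and are independent across items. Each $\epsilon_{n,t}(w)$ is independent of $D_{n,t}$, and $\epsilon_{n,t}(1)\le_{\rm cx}\epsilon_{n,t}(0)$ in the convex order.*

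Let $\lambda_t^\circ$ be the empty-warehouse multiplier for the curves $q_{n,t}$. Put $\tilde s_{n,t}(w)=q_{n,t}(\lambda_t^\circ)+\epsilon_{n,t}(w)$ and
$$e_{n,t}=\mathbb E\,\ell_{n,t}(\tilde s_{n,t}(0))-\mathbb E\,\ell_{n,t}(\tilde s_{n,t}(1)).$$
Since $\ell_{n,t}$ is convex, $e_{n,t}\ge0$.

**Theorem 2 (Finite-$N$ bias of every pooled design).** *In Scenario 2, under Assumption 1,*
$$\Big|\mathrm{GTE}-\frac1{NT}\sum_{n,t}M_ne_{n,t}\Big|\le\frac{2\kappa\sigma}{\sqrt N},$$
*and every pooled design satisfies*
$$\Big|\mathrm{Bias}-\frac1{NT}\sum_{n,\,t<T}c_n(1-\rho_{n,t})e_{n,t}\Big|\le\frac{2(\kappa+\max_nc_n)\,\sigma}{\min(p,1-p)\sqrt N}.$$

IR has $\rho_{n,t}=1$, while SW and PR have $\rho_{n,t}=0$. Letting $N\to\infty$ with bounded costs and $\sigma$ therefore recovers Proposition 3 and Theorems 4–6 of Chen et al. Uniform demand and their mean-field limit assumptions are not needed.

### 4.3 The Effect of Overshoot

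**Proposition 1 (Reversal of the signs).** *There is an instance of Scenario 1 with uniform demand and $c_n=0$, violating Assumption 1, in which*
$$\mathrm{Bias}^{IR}<0<\mathrm{Bias}^{SW}<\mathrm{Bias}^{PR}.$$
*In this instance the GTE is positive and the mean of the IR estimate is negative.*

Once stock can overshoot, SW and IR no longer provide lower and upper bounds on the GTE.

## 5 Near-Optimal Experiments

### 5.1 Lower Bounds

The following assumption will take the place of Assumption 1.

**Assumption 2 (Sell-out probability).** *The demands are mutually independent. There are $\delta\in(0,1]$ and constants $\bar s_{n,t}\ge\max_wq^w_{n,t}(0)$ such that, for $t<T$,*
$$\bar s_{n,t+1}\ge\bar s_{n,t}-D_{n,t}\ \text{ almost surely},\qquad \mathbb P(D_{n,t}\ge\bar s_{n,t})\ge\delta .$$

The first inequality is automatic if $\bar s_{n,t}$ is the largest target that item $n$ ever receives. Independent Poisson, gamma or lognormal demands thus satisfy the assumption for some $\delta$. Demand may be zero with positive probability, and neither demand distributions nor forecasts need vary smoothly over time.

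**Theorem 3 (Lower bounds).** *For every even $N$ and every $T$, there are costs with $\kappa=1$, a capacity, two forecasting methods, and a class $\mathcal P$ of demand laws with the following properties. Every law in $\mathcal P$ satisfies Scenario 1, Assumption 1, and Assumption 2 with $\delta=1/2$. Moreover:*

*(i) Every general experiment and estimator has $\sup_{\mathcal P}\mathrm{MSE}\ge2^{-14}/(NT)$.*

*(ii) Every pooled design and estimator has*
$$\sup_{\mathcal P}\mathrm{MSE}\ge2^{-14}\max\Big\{\frac{p^2}T,\ \min\Big(1,\frac1{pNT}\Big)\Big\}\ge\frac{2^{-14}}{N^{2/3}\,T}.$$

For fixed $p$ and $T$, no pooled design is uniformly consistent as $N\to\infty$. Treated items push other items below their global-control levels, and censoring hides what those items would have sold.

### 5.2 An Unbiased Experiment without Overshoot

From here on, the two methods are arbitrary. Under Assumption 1, both global stock vectors are known before ordering. Let $d_{n,t}=|s_{n,t}(\mathbf 1)-s_{n,t}(\mathbf 0)|$.

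**Top-up design.** In each period, stock every item at the smaller of its two global levels. Then raise a random set of items to the larger level. The set is drawn independently in each period, as follows.

- If all $d_{n,t}$ are zero, select nothing.
- If $\sum_nd_{n,t}<4\max_nd_{n,t}$, select one item with probability proportional to $d_{n,t}$.
- Otherwise, sort the items by decreasing $d_{n,t}$ and form consecutive groups of four, padding the last with dummy items. Select one member of each group, uniformly and independently.

The grouping is a standard rounding device [Shmoys and Tardos, 1993]. The sales of a selected item reveal
$$y_{n,t}=R_n^+(s_{n,t}(\mathbf 1),D_{n,t})-R_n^+(s_{n,t}(\mathbf 0),D_{n,t}).$$
The estimator divides each observed $y_{n,t}$ by its selection probability, adds the results, and divides by $NT$.

**Theorem 4 (No overshoot).** *Under Assumption 1, the top-up design is feasible and its estimator is unbiased. If the demands are also independent, then*
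$$\mathrm{MSE}\le\frac{17\kappa^2}{(NT)^2}\sum_{n,t}d_{n,t}^2\le\frac{17\kappa^2}{NT}.$$

### 5.3 A Near-Optimal Experiment with Overshoot

With overshoot, each global stock vector depends on the past demands of all items, and these are censored. Stocking enough to follow both global systems may exceed the capacity. We therefore follow smaller systems.

A *system* is an item set with a capacity and a method, which follows (2) and faces the true demands. Its *reward* in period $t$ is the sum of $R_n^+(S_{n,t},D_{n,t})$ over its items. For a vector $u$, let $\|u\|=\max\{\sum_nu_n^+,\sum_n(-u_n)^+\}$.

**Lemma 1 (Forgetting).** *Consider two systems with the same items, capacity and method, and let $V_t=\|S_t-S_t'\|$. Then $V_t\le\|I_t-I_t'\|$ and $V_{t+1}\le V_t$. If Assumption 2 holds and each system started empty in some fixed period no later than $t<T$, then $\mathbb EV_{t+1}\le(1-\delta^2)\mathbb EV_t$.*

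The first claim is in the spirit of Crandall and Tartar [1980], although (2) is not order preserving. The next lemma is the main step. A random subsystem with slightly less than its proportional capacity stays below its parent, item by item. It can therefore be replayed from the parent's sales without using any additional space.

**Lemma 2 (Dominated subsystems).** *Suppose Assumption 2 holds. A parent system has items $A$ and capacity $\beta$. A child system with the same method retains each item independently with probability $r$, independently of demand; call its item set $A'$. Fix $G>0$ and $v\ge r(1-r)\beta$, and set*
$$z=\sqrt{2vG}+G,\qquad x=9z/\delta .$$
*The child has capacity $(r\beta-x)^+$. Both systems start empty in the same period and run for $T'$ periods. With probability at least $1-5T'e^{-G}$, in every period,*
$$S'_{n,t}\le S_{n,t}\ \text{ for all }n\in A',\qquad |Q_t'-rQ_t|\le2\kappa x,$$
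*where $S,Q$ are the parent's levels and reward, and $S',Q'$ are the child's.*

Splitting the warehouse once into two halves thus gives an error of order at most $N^{-1/2}$, up to logarithms. That bound does not improve with $T$. To reach $1/(NT)$, we use a chain of nested subsystems that ends at the full warehouse, and follow it to a random depth.

**Nested-split design.** Let $N\ge2$ and $a\ge4$. Set
$$G=a\log(NT),\qquad L=\lceil G/\delta^2\rceil,\qquad K=\lceil\log_2N\rceil .$$
For $-K\le k\le K$, let $\tau_k=2^k/(1+2^k)$. The sampling fractions are $f_k=\tau_k$ for $k<K$, and $f_K=1$. The capacities are $B_K=B$ and, for $k<K$,
$$B_k=\Big(\frac{f_k}{f_{k+1}}B_{k+1}-x_k\Big)^+,\qquad x_k=\frac9\delta\Big(\sqrt{2Nf_k(1-f_k)G}+G\Big).$$
Note that $B_k\le f_kB$. Divide the horizon into blocks $1,\dots,J$ of $L$ periods, the last possibly shorter. All draws below are independent.

1. *Shadow systems.* Each pair $(j,w)$ of a block and a method is a *run*. For each run, draw uniform labels $U_n\in[0,1]$. Its level-$k$ shadow system has items $\{n:U_n\le f_k\}$, capacity $B_k$ and method $w$. It starts empty at the beginning of block $\max(j-1,1)$ and ends with block $j$. Let $Y_k^{j,w}$ be its total reward in block $j$, divided by $f_k$. Put $Y^{j,w}_{-K-1}=0$.

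2. *Capacity shares.* For $-1\le i\le J+2$ and $w\in\{0,1\}$, draw $Z_i^w$ with $\mathbb P(Z_i^w>u)=1/u$ for $u\ge1$. Set
$$\theta_j^w=\frac{Z_j^w}{\sum_{|i-j|\le2}(Z_i^0+Z_i^1)} .$$
Level $k$ of run $(j,w)$ is *granted* if $\theta_j^w>\tau_k$. This has a known probability $\pi_k$.

3. *Ordering.* In each period, raise each item to the largest level it has in any granted shadow system currently running, unless its inventory is already higher. If this would exceed the capacity, stop the experiment and report $0$.

4. *Estimation.* If the experiment does not stop, report
$$\widehat{\mathrm{GTE}}=\frac1{NT}\sum_{j=1}^J\big(\hat Y^{j,1}-\hat Y^{j,0}\big),\qquad \hat Y^{j,w}=\sum_{k=-K}^K\frac{\mathbf 1\{\theta_j^w>\tau_k\}}{\pi_k}\big(Y_k^{j,w}-Y_{k-1}^{j,w}\big).\tag{3}$$

The physical stock covers every granted shadow system, so its rewards and inventories can be computed from observed sales. If a level is granted, so are all lower levels. Hence (3) is computable, and the capacity is never exceeded.

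**Theorem 5 (Arbitrary overshoot).** *Suppose Assumption 2 holds with a known $\delta$. For any two methods, any capacity, $N\ge2$, $T\ge1$ and $a\ge4$, the nested-split design stops with probability at most $41(NT)^{1-a}$, and*
$$\big|\mathbb E\,\widehat{\mathrm{GTE}}-\mathrm{GTE}\big|\le\frac{C\kappa}{(NT)^{a-2}},\qquad \mathbb E\big(\widehat{\mathrm{GTE}}-\mathrm{GTE}\big)^2\le\frac{C\kappa^2a^4\log^4(NT)}{\delta^4\,NT},$$
*where $C$ is an absolute constant.*

By Theorem 3(i), for fixed $\delta\le1/2$ the dependence on $N$ and $T$ is optimal up to the logarithmic factor. The theorem requires no demand density, no margin condition and no mean-field limit.

The heavy-tailed shares are what make the rate possible. A run occupies a fraction $1-\varepsilon$ of the warehouse with probability of order $\varepsilon$. The correction it then observes has squared size of order $\varepsilon N$, up to logarithms. These two factors cancel in the variance.

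## 6 Conclusion

The bias results of Chen et al. extend well beyond uniform demand, but their signs can fail once stock overshoots. Pooled designs also face a loss of information that no estimator repairs. Our results suggest the following.

- **If only forecasts can be assigned,** check for overshoot before reading SW and IR estimates as bounds.
- **If stock levels can be set and there is no overshoot,** use the top-up design. It is unbiased and has no tuning parameter.
- **If there is overshoot and items sell out regularly,** separate the arms' capacity. Nested splits attain the optimal rate up to logarithms.

Theorem 5 is a statement about rates. Its constants are large, and we have not tested the design numerically. We do not know whether its logarithmic factor or its dependence on $\delta$ is necessary. Lead times, stockout substitution, and forecasts retrained on experimental sales are outside our model.

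## A Proofs for Section 4

Under Assumption 1, a pooled design has $S_{n,t}=s_{n,t}(\mathbf W_t)$. To see this, suppose $I_{n,t}\le s_{n,t}(\mathbf W_t)$ for all $n$. The empty-warehouse multiplier is then feasible in (2), and no smaller value is. So the claim holds in period $t$, and Assumption 1 continues the induction.

Summing (1) by parts gives
$$\sum_{n,t}H_{n,t}R_{n,t}=\sum_{n,t}H_{n,t}R_n^+(S_{n,t},D_{n,t})+\sum_{n,\,t<T}c_n(H_{n,t+1}-H_{n,t})(S_{n,t}-D_{n,t})^+.\tag{4}$$
We also use two elementary identities:
$$\mathbb E[H_{n,t}F]=\mathbb E[F\mid W_{n,t}=1]-\mathbb E[F\mid W_{n,t}=0],\qquad \mathbb E[H_{n,t+1}\mid W_{n,t}]=\rho_{n,t}H_{n,t}.$$

### A.1 Proof of Theorem 1

In each of the three families, $\mathbb E[H_{n,t+1}\mid\mathbf W_t]=\rho_{n,t}H_{n,t}$. Hence (4) yields
$$NT\cdot\mathrm{Bias}=\sum_{n,t}\chi_{n,t}-\sum_{n,\,t<T}(1-\rho_{n,t})\varphi_{n,t},$$
where, omitting the subscripts $n,t$,
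$$\chi=\mathbb E[H\,g(s(\mathbf W_t))]-g(s(\mathbf 1))+g(s(\mathbf 0)),\qquad \varphi=c_n\mathbb E[H\,\ell(s(\mathbf W_t))].$$

(i) Since $q^0\le q^1$, the multiplier is nondecreasing in $\boldsymbol w$. Thus $s_{n,t}(\boldsymbol w)\ge s_{n,t}(\mathbf 1)$ when $w_n=1$, and $s_{n,t}(\boldsymbol w)\le s_{n,t}(\mathbf 0)$ when $w_n=0$. All these levels lie where $g_{n,t}$ is nondecreasing, so $\chi_{n,t}\ge0$. Constant rows have $\rho_{n,t}=1$.

(ii) With independent rows, $\mathbf W_t$ has the same law as under IR. So $\chi_{n,t}$ and $\varphi_{n,t}$ are the same as under IR. To show $\varphi_{n,t}\ge0$, change $w_n$ from $0$ to $1$ with the other coordinates fixed. If the multiplier is unchanged, $s_{n,t}$ does not fall. If the multiplier rises, the warehouse is full afterwards and no other item gains stock, so again $s_{n,t}$ does not fall. Since $\ell_{n,t}$ is nondecreasing, averaging over the other coordinates gives $\varphi_{n,t}\ge0$.

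(iii) With constant columns, $\chi_{n,t}=0$ and $\sum_n\varphi_{n,t}=\Phi_t$. This gives the formula and sufficiency. For necessity, use one coin for periods $1,\dots,t$ and an independent coin for the rest. That design has bias $-\Phi_t/(NT)$. ∎

### A.2 Proof of Theorem 2

Fix $t$ and omit it. Let $\lambda$ be the multiplier under $\boldsymbol w$, and let $E=\sum_n\epsilon_n(w_n)$. The differences $s_n(\boldsymbol w)-\tilde s_n(w_n)=q_n(\lambda)-q_n(\lambda^\circ)$ all have the same sign.

If $\lambda>\lambda^\circ$, then $\sum_nq_n(\lambda)=B-E$ and $\sum_nq_n(\lambda^\circ)\le B$. If $\lambda<\lambda^\circ$, then $\sum_nq_n(\lambda^\circ)=B$ and $\sum_nq_n(\lambda)\le B-E$. In every case,
$$\sum_n|s_n(\boldsymbol w)-\tilde s_n(w_n)|\le|E|,\qquad\text{and}\qquad\mathbb E|E|\le\sigma\sqrt N.\tag{5}$$
The errors are centered, so $\mathbb ER_n^+(\tilde s_n(1),D_n)-\mathbb ER_n^+(\tilde s_n(0),D_n)=M_ne_n$. Applying (5) to $\mathbf 1$ and $\mathbf 0$ proves the first claim.

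Let $p_*=\min(p,1-p)$, so that $|H_{n,t}|\le1/p_*$. Replace $S_{n,t}$ by $\tilde s_{n,t}(W_{n,t})$ on the right of (4). By (5), the mean changes by at most $(\kappa+2\max_nc_n)T\sigma\sqrt N/p_*$. After the replacement, the mean equals
$$\sum_{n,t}M_ne_{n,t}+\sum_{n,\,t<T}c_n(1-\rho_{n,t})e_{n,t}.$$
Divide by $NT$, subtract the GTE, and use the first claim and $2\kappa\le\kappa/p_*$. ∎

### A.3 Proof of Proposition 1

Rescaling does not affect signs, so we allow targets up to $2$. Take $N=T=2$, $b_n=h_n=1$, $c_n=0$, $B=7/2$ and $p=1/2$. First-period demand is uniform on $[1,3]$. The treatment forecast is correct, and the control forecast is shifted down by $1/2$. For now, let second-period demand and forecasts be zero.

In period 1, a control item is stocked at $3/2$. A treated item is stocked at $7/4$ if the other item is treated, and at $2$ otherwise. With $\ell(s)=(s-1)^2/4$, its expected profit is $s-2\ell(s)$ in period 1 and $-\ell(s)$ in period 2.

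| Level $s$ | $3/2$ | $7/4$ | $2$ |
|---|---|---|---|
| $64\times$ first-period profit | 88 | 94 | 96 |
| $64\times$ total profit | 84 | 85 | 80 |

Thus $\mathrm{GTE}=1/128$, and the IR estimate has mean $(82.5-84)/128<0$. Under SW and PR the second-period contrast has mean zero, so their estimates have means $6/128$ and $7/128$. The biases of IR, SW and PR are $-5/256$, $5/128$ and $6/128$.

Finally, let the second-period demand distribution and forecasts be those of the first period scaled by a small $\varepsilon>0$. All means change by $O(\varepsilon)$, so the strict inequalities persist. ∎

## B Proofs for Sections 5.1 and 5.2

### B.1 Proof of Theorem 3

Take $b_n=h_n=1$, $c_n=0$ and $B=3N/4$. All forecasts are uniform with half-width $1/4$. Half of the items, of type I, have forecast mean $3/4+w/4$. The others, of type II, have forecast mean $3/4$ under both methods. For $\lambda<1$, a target equals the forecast mean minus $\lambda/4$.

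If $k_t$ type-I items are treated in period $t$, the multiplier is $k_t/N$. Put $\xi_t=k_t/(4N)\in[0,1/8]$. Treated type-I items are stocked at $1-\xi_t$, and all other items at $3/4-\xi_t$. Global control stocks every item at $3/4$. Global treatment stocks the two types at $7/8$ and $5/8$.

Let $\mathcal P$ consist of all independent demands with values in $[5/8,1]$ and $\mathbb P(D_{n,t}=1)\ge1/2$. Leftovers are at most $3/8$, so Assumption 1 holds. Assumption 2 holds with $\bar s_{n,t}=1$. For $s<1$, the right derivative of $g_{n,t}$ is $1-2\mathbb P(D_{n,t}\le s)\ge0$, which gives Scenario 1.

*Step 1: Sampling error.* Let type-II demands equal $1$. Let each type-I demand equal $1$ with probability $r$, and $3/4$ otherwise. The GTEs for $r=1/2$ and $r=1/2+\eta$ differ by $\eta/8$.

One type-I demand contributes Kullback–Leibler divergence at most $4\eta^2$. In any experiment, the divergence between the two laws of the data is therefore at most $4\eta^2\nu$, with $\nu=NT/2$. In a pooled design, untreated type-I items always sell out, so we may take $\nu=pNT/2$.

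Choose $\eta=\frac14\min(1,\nu^{-1/2})$. By Pinsker's inequality, the total variation distance is at most $1/2$. Le Cam's two-point bound [Tsybakov, 2009, Chapter 2] states that targets at distance $\Delta$ force a worst-case MSE of at least $\Delta^2(1-\mathrm{TV})/8$. Here this is at least $2^{-14}\min(1,1/\nu)$. This proves (i) and the second term in (ii).

*Step 2: Censoring.* Fix a pooled design. Choose $u_t\in(0,1/8]$ to maximize $u^2\,\mathbb P(\xi_t\ge u)$, and call the maximum $\gamma_t$. Then
$$\frac p8=\mathbb E\xi_t\le\int_0^\infty\min(1,\gamma_t/u^2)\,du=2\sqrt{\gamma_t},$$
so $\gamma_t\ge p^2/256$.

Let type-I demands equal $1$. Given $\zeta\in\{0,1\}^T$, let each type-II demand in period $t$ equal $1$ or $3/4-\zeta_tu_t$ with equal probability. This law lies in $\mathcal P$, and its GTE is a constant plus $(2T)^{-1}\sum_t\zeta_tu_t$.

Give $\zeta$ the uniform prior. When $\xi_t\ge u_t$, every type-II item sells out in period $t$, whatever $\zeta_t$ is. These bits remain independent and fair given $\mathbf W$, the data and the other bits. The Bayes risk is thus at least
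$$\frac1{16T^2}\sum_tu_t^2\,\mathbb P(\xi_t\ge u_t)\ge2^{-12}\,\frac{p^2}T .$$
The last inequality in (ii) follows by considering $p\ge N^{-1/3}$ and $p<N^{-1/3}$ separately. ∎

### B.2 Proof of Theorem 4

By Assumption 1, the leftover from either global level is at most the smaller global level of the next period. So all orders are nonnegative.

Fix $t$ and omit it. Both global vectors are feasible. The space remaining after stocking the smaller levels is therefore at least
$$\|s(\mathbf 1)-s(\mathbf 0)\|\ge\max\Big\{\max_nd_n,\ \tfrac12\sum_nd_n\Big\}.$$
A single selected item fits. In the grouped case, the gap $d_n$ selected from any group after the first is at most the average gap of the preceding group. The total is at most $\max_nd_n+\frac14\sum_nd_n\le\frac12\sum_nd_n$, which also fits.

We have $|y_n|\le\kappa d_n$, and every item with $d_n>0$ can be selected. Given the demands, the estimator thus has mean $(NT)^{-1}\sum_{n,t}y_{n,t}$, whose expectation is the GTE.

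The conditional variance of one period's weighted sum is at most $4\kappa^2\sum_nd_n^2$ in the grouped case. In the single-item case it is at most $\kappa^2(\sum_nd_n)^2\le16\kappa^2\sum_nd_n^2$. Selections are independent across periods. With independent demands, $\mathrm{Var}(\sum_{n,t}y_{n,t})\le\kappa^2\sum_{n,t}d_{n,t}^2$. Adding the two contributions completes the proof. ∎

## C Proofs for Section 5.3

We use three standard inequalities for independent variables [Boucheron et al., 2013].

- *Bernstein.* A sum of centered variables bounded by $1$, with total variance at most $v$, exceeds $\sqrt{2vG}+G$ in absolute value with probability at most $2e^{-G}$.
- *Chernoff.* A sum of $[0,1]$-valued variables with total mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Efron–Stein.* If changing any one of $m$ arguments changes a function by at most $\gamma$, its variance is at most $m\gamma^2/2$.

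Let $X_{n,t}=\mathbf 1\{D_{n,t}\ge\bar s_{n,t}\}$. By induction, a system that starts empty has $S_{n,t}\le\bar s_{n,t}$, even if it later stops ordering. Hence $X_{n,t}=1$ empties item $n$ in all such systems.

### C.1 Proof of Lemma 1

Omit $t$, and let $\lambda,\lambda'$ be the two multipliers. If $\lambda=\lambda'$, then $(S_n-S_n')^+\le(I_n-I_n')^+$ and $(S_n'-S_n)^+\le(I_n'-I_n)^+$ for all $n$.

If $\lambda<\lambda'$, then $q_n(\lambda')\le q_n(\lambda)$, so $(S_n'-S_n)^+\le(I_n'-I_n)^+$ still holds. The primed system is full, so $\sum_n(S_n-S_n')^+\le\sum_n(S_n'-S_n)^+$. The case $\lambda>\lambda'$ is symmetric. Thus $\|S-S'\|\le\|I-I'\|$.

Serving a common demand does not increase the positive or negative part of any coordinate of the difference. Hence $V_{t+1}\le V_t$.

For the last claim, condition on the demands before period $t$, and suppose $V_t>0$. Put
$$P=\sum_n(S_{n,t}-S_{n,t}')^+(1-X_{n,t}),\qquad P'=\sum_n(S_{n,t}'-S_{n,t})^+(1-X_{n,t}).$$
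Then $V_{t+1}\le\max(P,P')$. The two sums involve disjoint sets of items, so they are independent. Each lies in $[0,V_t]$ and has mean at most $(1-\delta)V_t$. Therefore
$$\mathbb E\big[V_t-\max(P,P')\big]\ge\mathbb E\,\frac{(V_t-P)(V_t-P')}{V_t}\ge\delta^2V_t .\qquad∎$$

### C.2 Proof of Lemma 2

The parent's trajectory does not depend on $A'$. Its levels satisfy $\sum_AS_{n,t}^2\le\beta$ and $|R_n^+(S_{n,t},D_{n,t})|\le\kappa S_{n,t}$. Apply Bernstein's inequality conditionally on the demands. In each period, except with probability $4e^{-G}$,
$$\Big|\sum_{A'}S_{n,t}-r\sum_AS_{n,t}\Big|\le z,\qquad\Big|\sum_{A'}R_n^+(S_{n,t},D_{n,t})-rQ_t\Big|\le\kappa z.\tag{6}$$

Write $\Delta_{n,t}=S_{n,t}-S_{n,t}'$ for $n\in A'$. For $t<T$, let $\mathcal B_t$ be the event that
$$\Delta_{n,t}\ge0\text{ for all }n\in A',\qquad\sum_{A'}\Delta_{n,t}>x-z,\qquad\sum_{A'}\Delta_{n,t}X_{n,t}<2z .$$
The first two conditions are determined by $A'$ and earlier demands. When they hold, the last sum has conditional mean at least $\delta(x-z)\ge8z\ge8G$. Chernoff's inequality gives $\mathbb P(\mathcal B_t)\le e^{-G}$.

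With probability at least $1-5T'e^{-G}$, therefore, (6) holds in every period and no $\mathcal B_t$ occurs. On this event we prove by induction that
$$I_{n,t}'\le I_{n,t}\ \text{ on }A',\qquad\sum_{A'}(I_{n,t}-I_{n,t}')\le x-z.\tag{7}$$
This holds initially. We first show that (7) implies
$$\Delta_{n,t}\ge0\ \text{ on }A',\qquad\sum_{A'}\Delta_{n,t}\le x+z.\tag{8}$$

Omit $t$. If $r\beta\le x$, the child holds nothing, and (6) gives $\sum_{A'}S_n\le r\beta+z\le x+z$. Otherwise, let $\lambda$ and $\lambda'$ be the multipliers of the parent and the child, and put $\tilde S_n=\max\{I_n',q_n(\lambda)\}$. By (7), $\tilde S_n\le S_n$ and $\sum_{A'}(S_n-\tilde S_n)\le x-z$. There are three cases.

- If $\lambda'=\lambda$, then $S'=\tilde S$, and (8) holds.
- If $\lambda'<\lambda$, the parent is full. By (6), $\sum_{A'}\tilde S_n\ge(r\beta-z)-(x-z)=r\beta-x$. But $S'\ge\tilde S$ and $\sum_{A'}S_n'\le r\beta-x$. So again $S'=\tilde S$.
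- If $\lambda'>\lambda$, then $S'\le\tilde S\le S$ and the child is full. By (6), $\sum_{A'}\Delta_n\le(r\beta+z)-(r\beta-x)=x+z$.

This proves (8). After demand is served,
$$0\le I_{n,t+1}-I_{n,t+1}'\le\Delta_{n,t}(1-X_{n,t}).$$
If $\sum_{A'}\Delta_{n,t}\le x-z$, then (7) holds at $t+1$. Otherwise, since $\mathcal B_t$ does not occur, the total gap is at most $(x+z)-2z$, and (7) holds again.

Finally, (6) and (8) give $|Q_t'-rQ_t|\le\kappa(x+2z)\le2\kappa x$. ∎

### C.3 Proof of Theorem 5

The letter $C$ denotes absolute constants. Every shadow system is well defined from the demands and labels, whether or not it is granted. Let $\Psi$ be the expression in (3) computed from these systems. The reported estimate equals $\Psi$ unless the experiment stops. Let $L_j\le L$ be the length of block $j$.

*Step 1: The good event.* Conditionally on the item set at level $k+1$, level $k$ is a child with $r=f_k/f_{k+1}$. Since $B_{k+1}\le f_{k+1}N$, we have $r(1-r)B_{k+1}\le Nf_k(1-f_k)$. Thus Lemma 2 applies with $x=x_k$.

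Let $\mathcal E$ be the event that both of the following hold.

- The conclusion of Lemma 2 holds for all consecutive levels of all runs.
- Every item has $X_{n,t}=1$ at least once in each block $j<J$.

Each period belongs to at most four runs, and each run has $2K$ pairs of consecutive levels. Hence
$$\mathbb P(\mathcal E^c)\le40KTe^{-G}+NT(1-\delta)^L\le41(NT)^{1-a}.\tag{9}$$
The event $\mathcal E$ depends only on the demands and labels, so it is independent of the shares.

*Step 2: On $\mathcal E$, the experiment does not stop.* In each run, the highest granted level dominates the lower ones. Continue that shadow system after its run ends, without further orders, and regard it as empty before the run starts. The map $s\mapsto(s-D_{n,t})^+$ commutes with maxima. By induction, the physical level proposed for each item is the maximum of its levels in these continued systems.

On $\mathcal E$, the system of run $(i,w)$ is empty after block $i+1$, whenever a later block exists. During block $j$, therefore, only the runs with $|i-j|\le1$ hold stock. A run whose highest granted level is $k$ holds at most $f_kB$.

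There are at most six such runs. The denominator of each of their shares contains all of their numerators, so these shares sum to at most one. If none of the runs is granted level $K$, each holds at most its share of $B$. If one is granted level $K$, its share exceeds $\tau_K=1-\tau_{-K}$, and the others are granted nothing. In both cases the proposed total is at most $B$.

*Step 3: The weights.* Let $Z$ have the law of $Z_j^w$, and let $\Sigma$ be a sum of nine further independent copies. Then
$$\pi_k=\mathbb P(Z>2^k\Sigma)=\mathbb E\min\{1,2^{-k}/\Sigma\}.$$
The reciprocal of each copy is uniform on $(0,1)$, and the minimum of nine uniforms has mean $1/10$. Hence $\mathbb E[1/\Sigma]\ge1/90$. Since $\Sigma\ge1$,
$$\pi_k\ge\frac{\min(1,2^{-k})}{90},\qquad1-\pi_k\le\mathbb P(\Sigma>2^{-k})\le81\cdot2^k .$$
It follows that
$$\mathrm{Var}\Big(\frac{\mathbf 1\{\theta_j^w>\tau_k\}}{\pi_k}\Big)=\frac{1-\pi_k}{\pi_k}\le C\,2^k,\qquad\sum_k\frac1{\pi_k}\le CN.\tag{10}$$
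We always have $|Y_k^{j,w}|\le\kappa L_jB_k/f_k\le\kappa L_jN$. Consequently $|\Psi|\le C\kappa N$.

*Step 4: Variance due to the shares.* Condition on the demands and labels. The mean of (3) telescopes, so $\Psi$ has conditional mean
$$\Gamma=\frac1{NT}\sum_j\big(Y_K^{j,1}-Y_K^{j,0}\big).$$
On $\mathcal E$, Lemma 2 gives $|Y_{k+1}^{j,w}-Y_k^{j,w}|\le2\kappa L_jx_k/f_k$ for $-K\le k<K$. For these $k$,
$$\frac{2^{k/2}}{f_k}=\frac1{\sqrt{f_k(1-f_k)}}=2^{k/2}+2^{-k/2}.$$
By (10) and the triangle inequality in $L^2$, the conditional standard deviation of $\hat Y^{j,w}$ is at most
$$C\kappa L_j\Big[N2^{-K/2}+\frac1\delta\sum_{k=-K}^{K-1}\Big(\sqrt{NG}+G\,2^{|k|/2}\Big)\Big]\le\frac{C\kappa L_jG^{3/2}\sqrt N}{\delta}.$$
Here we used $N\le2^K\le2N$ and $1\le K\le G$.

Terms of (3) from blocks more than four apart are conditionally independent. Also $\sum_jL_j^2\le LT$ and $L\le2G/\delta^2$. Therefore
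$$\mathbb E\big[(\Psi-\Gamma)^2\mathbf 1_{\mathcal E}\big]\le\frac{C\kappa^2G^3N\cdot LT}{\delta^2(NT)^2}\le\frac{C\kappa^2G^4}{\delta^4NT}.\tag{11}$$

*Step 5: The mean and variance of $\Gamma$.* Level $K$ has all items and the full capacity. For $j\le2$, it coincides with the global system of its method. For $j\ge3$, the two start at distance at most $N$ and run for $L$ periods before block $j$. By Lemma 1, their expected distance in each period of block $j$ is at most $N(1-\delta^2)^L\le Ne^{-G}$. Rewards differ by at most $2\kappa$ times the distance, so
$$|\mathbb E\Gamma-\mathrm{GTE}|\le4\kappa e^{-G}.\tag{12}$$

The variable $\Gamma$ depends only on the $NT$ independent demands. Changing one demand affects at most four runs. In each, the reward of that period changes by at most $M_n\le2\kappa$, and the next inventory vector moves by at most $1$. By Lemma 1, each later reward changes by at most $2\kappa$. Thus $\Gamma$ changes by at most $8\kappa L/(NT)$, and the Efron–Stein inequality gives
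$$\mathrm{Var}\,\Gamma\le\frac{32\kappa^2L^2}{NT}\le\frac{C\kappa^2G^2}{\delta^4NT}.\tag{13}$$

*Step 6: Conclusion.* Step 2 and (9) give the bound on the stopping probability. The reported estimate equals $\Psi$ on $\mathcal E$, and both are bounded by $C\kappa N$. Since $\mathbb E\Psi=\mathbb E\Gamma$, (9) and (12) give
$$\big|\mathbb E\,\widehat{\mathrm{GTE}}-\mathrm{GTE}\big|\le C\kappa N(NT)^{1-a}+4\kappa(NT)^{-a}\le C\kappa(NT)^{2-a}.$$
Because $|\mathrm{GTE}|\le2\kappa$ and $a\ge4$, the event $\mathcal E^c$ contributes at most $C\kappa^2N^2(NT)^{1-a}\le C\kappa^2/(NT)$ to the MSE. By (11)–(13), the event $\mathcal E$ contributes at most $C\kappa^2G^4/(\delta^4NT)$. Substituting $G=a\log(NT)$ completes the proof. ∎
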